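\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{ex}[theorem]{Example}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\CD}{{}^C D_t^\alpha}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dv}{div}
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{Failure of Approximate Controllability of Fractional Diffusion Equations and Hemivariational Inequalities\\ for Almost Every Lipschitz Nonlinearity}
\author{Claude}
\date{Autonomous unpublished manuscript}

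\begin{document}
\maketitle

\begin{abstract}
By a theorem of Fabre, Puel and Zuazua, the semilinear heat equation is approximately controllable from any open set for every globally Lipschitz nonlinearity $f(y)$. In this paper, we prove the opposite for the Caputo derivative of any order $0<\alpha<1$. For almost every globally Lipschitz $f$, in the sense of prevalence, the set of states reachable from an interior control region is nowhere dense, in every dimension and at every time. We first show that, after a smooth random perturbation of $f$ that grows like a power of $\log|y|$, the final state bounds the whole past of the solution in an uncontrolled region, whatever the control. We then prove that fractional hemivariational inequalities are approximately controllable from any open set when the Clarke subdifferential grows like $o(\log^2\|y\|)$. Thus the critical growth, which is superlinear for the heat equation, lies between two powers of the logarithm for subdiffusion. We apply the results to nonsmooth reaction laws and to a monotone absorption law.
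\end{abstract}

\section{Introduction}
In 1995, Fabre, Puel and Zuazua \cite{FPZ} proved that the equation $y_t=\Delta y+f(y)+\one_\omega u$ on a bounded domain is approximately controllable for every globally Lipschitz $f$, every nonempty open set $\omega$ and every time. Obstructions for the heat equation therefore need superlinear growth. The classical ones are power absorption, in Bamberger's example (see \cite{Henry}), and growth $|y|\log^p|y|$ with $p>2$ \cite{FCZ2}.

On the other hand, diffusion in heterogeneous media is often described by a time derivative of fractional order, and reaction laws with jumps lead to the hemivariational inequalities of Panagiotopoulos \cite{Pan}. Fractional systems cannot be driven to rest \cite{LZ}, so approximate controllability is the natural notion for them. It holds for the linear fractional diffusion equation with any open control region \cite{FY}. We refer to \cite{CCEM} for a recent survey.

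Our aim is to find out how much nonlinearity this property can bear. Let $\Omega\subset\R^n$ be a bounded, connected, smooth domain and let $\omega\subset\Omega$ be open and nonempty. Let $X=L^2(\Omega)$, $I=[0,a]$ and $0<\alpha<1$. We study the fractional hemivariational inequality
\begin{equation}\label{HV}
\begin{cases}
\langle -\CD y(t)+\Delta y(t)+Bu(t),v\rangle+F^0(t,y(t);H^*v)\ge0,\quad v\in X,\ t\in I,\\
y(0)=y_0,
\end{cases}
\end{equation}
together with the semilinear equation
\begin{equation}\label{SL}
\CD y=\Delta y+f(y)+\xi+Bu,\qquad y(0)=y_0 .
\end{equation}
Here $\CD$ is the Caputo derivative, $\Delta$ is the Dirichlet Laplacian, $B$ is multiplication by $\one_\omega$, $H$ is a bounded linear operator on $X$, and $F^0$ is the Clarke directional derivative of $F(t,\cdot)$. The function $f:\R\to\R$ is globally Lipschitz. The term $\xi$ is bounded and may be zero; it accounts for a bounded multivalued part of the reaction law.

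Approximate controllability of hemivariational inequalities in Hilbert spaces was studied in \cite{LLM} for order one and in \cite{LLL} for fractional order, by the resolvent method of \cite{Mah}. Kumbhakar, Deeksha and Pandey \cite{KDP} treated super-reflexive spaces and $\frac12<\alpha<1$; see \cite{GD,JAM} for related classes of systems. The theorem of \cite{KDP} requires a bound on $\partial F(t,y)$ that is independent of $y$. In a remark, its authors explain that their proof breaks down under the linear growth condition
\begin{equation}\label{lin}
\norm{\partial F(t,y)}\le c_0(t)+c_1\norm{y},
\end{equation}
because the controlled trajectories become large as the tolerance decreases. Abstract results that allow linear growth typically impose range conditions on $B$, as in \cite{Naito}. For $\alpha=1$, the theorem of \cite{FPZ} shows that large trajectories are harmless in \eqref{SL}. To our knowledge, it was not known whether the same is true for $\alpha<1$.

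We show that the difficulty noticed in \cite{KDP} is a real obstruction, and that it is typical. Our results go beyond the earlier ones in the following directions.
\begin{itemize}
\item[(i)] The Fabre--Puel--Zuazua theorem is false for every $\alpha\in(0,1)$ and every $n$. If $\overline\omega$ does not contain $\partial\Omega$, the reachable set of \eqref{SL} is \emph{nowhere dense} in $X$ for \emph{almost every} globally Lipschitz $f$ (Corollary \ref{cor}). The nonlinearity depends on neither $t$ nor $x$.
\item[(ii)] Logarithmic growth is enough for this. We construct a random smooth function $g$ with $|g(v)|\le C\log^p(2+|v|)$, $p=p(n,\alpha)$, and with Lipschitz constant as small as we wish. For every Lipschitz $f_0$, almost surely, all solutions of \eqref{SL} with $f=f_0+g$ satisfy
\[
\sup_{t\in I}\norm{y(t)}_{L^\infty(D')}\le\exp\Big(C\big(1+\norm{y_0}_\infty+\norm{\xi}_\infty+\norm{y(a)}_{L^2(D)}\big)\Big)
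\]
on suitable open sets $D'\subset D$ disjoint from $\omega$. The constant does not depend on the control (Theorem \ref{main}).
\item[(iii)] The logarithmic scale is the right one. Problem \eqref{HV} is approximately controllable from every $\omega$ if $\norm{\partial F(t,y)}=o(\log^2\norm{y})$ (Theorem \ref{pos}).
\end{itemize}
We do not determine the exact critical power of the logarithm.

The paper has five sections:
\begin{itemize}
\item[(1)] Section 1 describes the problem and earlier work.
\item[(2)] Section 2 collects linear estimates, quoted results and hypotheses.
\item[(3)] Section 3 contains the two main theorems.
\item[(4)] Section 4 applies them to concrete reaction laws.
\item[(5)] Section 5 is an appendix with the proofs of the linear estimates.
\end{itemize}

\section{Preliminaries}
We write $\langle\cdot,\cdot\rangle$ and $\norm{\cdot}$ for the scalar product and norm of $X$, and $\Ball(x,r)$ for an open ball of $\R^n$. Inequalities between functions hold almost everywhere. The letter $C$ denotes constants that may change from line to line.

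\subsection{Basic facts on fractional diffusion}
The Caputo derivative is $\CD w(t)=\frac1{\Gamma(1-\alpha)}\int_0^t(t-s)^{-\alpha}w'(s)\,ds$. Put
\[
\kappa=\frac{\alpha}{\Gamma(1-\alpha)},\qquad c_a=\frac{a^{-\alpha}}{\Gamma(1-\alpha)}.
\]
For smooth $w$ with $w(0)=0$, integration by parts gives
\begin{equation}\label{march}
\CD w(t)=\frac{w(t)}{\Gamma(1-\alpha)t^\alpha}+\kappa\int_0^t\frac{w(t)-w(t-s)}{s^{1+\alpha}}\,ds .
\end{equation}
For $\operatorname{Re}\lambda\ge0$ let $G_\lambda=(\lambda-\Delta)^{-1}=\int_0^\infty e^{-\lambda t}e^{t\Delta}dt$, and let $G=G_0$. Positivity of the heat semigroup and the resolvent identity give
\begin{equation}\label{res}
|G_\lambda v|\le G_{\lambda'}|v|\quad(\operatorname{Re}\lambda\ge\lambda'\ge0),\qquad \lambda G_\lambda Gm\le Gm\quad(\lambda>0,\ m\ge0).
\end{equation}
We also use the classical bound $\norm{Gm}_{W^{1,1}(\Omega)}\le C\norm{m}_{L^1}$ \cite{Sta}.

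In terms of Mittag-Leffler functions, the solution operators are
\[
S_\alpha(t)=E_\alpha(t^\alpha\Delta),\qquad T_\alpha(t)=E_{\alpha,\alpha}(t^\alpha\Delta),\qquad P(t)=t^{\alpha-1}T_\alpha(t);
\]
see \cite{SY,KDP}. They are self-adjoint, $T_\alpha(t)$ is uniformly bounded, and $S_\alpha(t)$ is a contraction on $X$ and on $L^\infty(\Omega)$. For $L\ge0$ we define $P_L(t)$ like $P(t)$, with $\Delta+L$ in place of $\Delta$. Its Laplace transform is $G_{s^\alpha-L}$. Convolution in time is denoted by $*$.

Let
\[
\cS=\{P*Q:\ Q\in L^\infty(I\times\Omega)\},
\]
and write $\cL w=Q$ if $w=P*Q$. Thus $\cL=\CD-\Delta$ with zero initial and boundary values. We extend $w$ and $Q$ by zero to $t<0$. Then $\cS$ is invariant under delays $w\mapsto w(\cdot-s)$, $s>0$, and these commute with $\cL$.

\begin{lemma}\label{ker}
Let $L\ge0$ and $0<t\le a$.
\begin{itemize}
\item[(i)] The operator $P_L(t)$ preserves positivity. For $v\in X$ and $k=0,1$,
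\[
|\partial_t^kP_L(t)v|\le Ct^{-1-k}G_{t^{-\alpha}}|v|,\qquad \int_0^aP_L(s)|v|\,ds\le C\,G|v| .
\]
\item[(ii)] If $w\in\cS$ and $|\cL w|\le L|w|+q$ with $q\ge0$ bounded, then $|w|\le P_L*q$.
\item[(iii)] If $0\le\psi\in C_c^\infty(\Omega)$, then
\begin{equation}\label{memory}
\big|P(t)\Delta^2\psi-\kappa t^{-1-\alpha}\psi\big|\le Ct^{-1-2\alpha}G_{t^{-\alpha}}\psi .
\end{equation}
At distance at least $d$ from the support of $\psi$ we have $|P(t)\Delta^2\psi|\le Ct^{-1}d^{-n-2}\norm{\psi}_{L^1}$.
\end{itemize}
\end{lemma}

\subsection{Local regularity}
Fix an integer $k_0$ such that $\gamma=2/(2k_0+1)\le\alpha/2$. Then
\[
k_0\gamma<1<\beta:=(k_0+1)\gamma .
\]
Given a point $x_*\in\overline\Omega$, put $D_r=\Omega\cap\Ball(x_*,r)$. For open $D\subset\Omega$, let $|w|_D$ be the $L^\infty$ norm of $w$ on $(-\infty,a]\times D$, and let $[w]_D$ be its H\"older seminorm of exponent $\gamma$ in $(t,x)$ on that set.

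\begin{lemma}\label{hol}
Every $w\in\cS$ is continuous on $(-\infty,a]\times\overline\Omega$, vanishes on $\partial\Omega$, and satisfies $|w|_\Omega+[w]_\Omega\le C|\cL w|_\Omega$. Moreover, for $r>0$ and $0<d\le1$,
\[
[w]_{D_r}\le C\big(d^{-2}|w|_{D_{r+d}}+|\cL w|_{D_{r+d}}\big),
\]
where $C$ depends only on $\Omega$, $\alpha$, $\gamma$ and $a$.
\end{lemma}
Lemmas \ref{ker} and \ref{hol} are proved in the Appendix.

\subsection{Nonsmooth analysis and quoted results}
The Clarke subdifferential $\partial F(t,y)\subset X$ of a locally Lipschitz function $F(t,\cdot)$ is the nonempty, convex, weakly compact set with support function $F^0(t,y;\cdot)$ \cite{Clarke}. We use three known results.

\begin{lemma}[{\cite[Lemma 5.3]{MOS}; see also \cite{KDP}}]\label{sel}
Let $F$ be measurable in $t$ and locally Lipschitz in $y$, with $\partial F$ bounded on bounded subsets of $I\times X$. For $y\in C(I,X)$, the set
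\[
S_{\partial F}(y)=\{g\in L^2(I,X):g(t)\in\partial F(t,y(t))\text{ a.e.}\}
\]
is nonempty, convex and weakly compact. If $y_k\to y$ in $C(I,X)$, $g_k\in S_{\partial F}(y_k)$ and $g_k\rightharpoonup g$, then $g\in S_{\partial F}(y)$.
\end{lemma}

\begin{theorem}[\cite{Gli}]\label{fix}
A multimap from a nonempty compact convex subset of a Hausdorff locally convex space into itself, with closed graph and nonempty convex values, has a fixed point.
\end{theorem}

\begin{theorem}[\cite{FCZ1}]\label{obs}
There is $C=C(\Omega,\omega)$ such that, for $v\in X$ and $0<t\le1$,
\[
\norm{e^{t\Delta}v}^2\le e^{C/t}\int_0^t\norm{Be^{s\Delta}v}^2ds .
\]
\end{theorem}

\subsection{Hypotheses}
For the positive result we assume the following.
\begin{itemize}
\item[(F1)] $F(\cdot,y)$ is measurable for every $y\in X$.
\item[(F2)] $F(t,\cdot)$ is locally Lipschitz for every $t\in I$.
\item[(F3)] Every element of $\partial F(t,y)$ has norm at most $\Theta(\norm y)$, where $\Theta$ is nondecreasing and $\liminf_{R\to\infty}\Theta(R)/\log^2R=0$.
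\end{itemize}
For the negative result, $f_0:\R\to\R$ is any globally Lipschitz function, and the uncontrolled region $D_{r_*}=\Omega\cap\Ball(x_*,r_*)$ satisfies one of the following.
\begin{itemize}
\item[(D1)] $x_*\in\partial\Omega$.
\item[(D2)] $\Ball(x_*,r_*)\subset\Omega$ and $\limsup_{|v|\to\infty}f_0(v)/v\le0$.
\end{itemize}

We now define the random perturbation. Fix $b\in C^\infty(\R)$ with $0\le b\le1$, $b=1$ on $[1,4]$ and $b=0$ outside $(0,5)$. Let $\nu$ be a large integer, to be chosen in terms of $n$ and $\alpha$, and let
\begin{equation}\label{p}
p=\nu\big(1+2(n+4)/\gamma\big).
\end{equation}
For each integer $h\ge3$, called a \emph{level}, put
\[
R_h=2^h,\qquad \eta_h=h^{-\nu},\qquad\rho_h=h^p,\qquad J_h=\{j\in\mathbb N:\tfrac14\le j\eta_h\le2\}.
\]
Let $\sigma=(\sigma_{h,j})$ be independent random variables, uniformly distributed on $[0,1]$. For an arbitrary integer $h_0\ge3$, set
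\begin{equation}\label{g}
b_{h,j}(v)=b\Big(\frac{|v|}{\eta_hR_h}-j\Big),\qquad g_\sigma=\sum_{h\ge h_0}\rho_h\sum_{j\in J_h}\sigma_{h,j}b_{h,j},\qquad f_\sigma=f_0+g_\sigma .
\end{equation}
The terms of level $h$ are supported in $R_h/4\le|v|\le7R_h$, and at most five of them are nonzero at any point. Hence $g_\sigma$ is smooth and, uniformly in $\sigma$ and $h_0$,
\begin{equation}\label{gder}
|g_\sigma^{(k)}(v)|\le C_k(1+|v|)^{-k}\log^{p+k\nu}(2+|v|),\qquad k=0,1,2,\dots
\end{equation}
In particular, all the $f_\sigma$ have a common Lipschitz constant $L$. Since $g_\sigma$ vanishes for $|v|\le2^{h_0-2}$, its own Lipschitz constant tends to zero as $h_0\to\infty$.

\section{Main Results}
The set $H\partial F(t,y)$ is closed and convex, with support function $F^0(t,y;H^*\cdot)$. So \eqref{HV} is equivalent to the inclusion
\[
\CD y(t)\in\Delta y(t)+H\partial F(t,y(t))+Bu(t),\qquad y(0)=y_0 .
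\]
A \emph{control} is an element of $L^s(I,X)$ for some $s\in(1/\alpha,\infty)$. When $\alpha>\frac12$ this includes all of $L^2(I,X)$.

\begin{definition}
A function $y\in C(I,X)$ is a mild solution of \eqref{HV} if $y=S_\alpha y_0+P*(Hg+Bu)$ for some $g\in S_{\partial F}(y)$. It is a mild solution of \eqref{SL} if $y=S_\alpha y_0+P*(f(y)+\xi+Bu)$. The \emph{reachable set} from $y_0$ consists of the values $y(a)$ of all mild solutions, for all controls. The system is \emph{approximately controllable} on $I$ if this set is dense in $X$ for every $y_0\in X$.
\end{definition}
By Picard iteration, \eqref{SL} has a unique mild solution. It depends continuously on $u$ and $f$, and it is bounded if $y_0$, $\xi$ and $u$ are bounded.

\subsection{Novelty and Idea of the Proof}
The mechanism is \eqref{memory}. If a source $q$ acts before the final time, then, up to smoother terms, its contribution to $\Delta^2y(a,x)$ is
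\[
\kappa\int_0^a(a-t)^{-1-\alpha}q(t,x)\,dt .
\]
So the final state keeps a record of the past at each point $x$. This limited smoothing is familiar from the backward problem \cite{SY}. It is absent for the heat equation, where $\kappa=0$.

Suppose that a solution reaches size $R=2^h$ in the uncontrolled region and is of moderate size at time $a$. The record left by $g_\sigma(y)$ must then be cancelled by the influence of the control. We show that this influence has few degrees of freedom: solutions of size $R$ of a fixed equation fall into at most $e^K$ classes of diameter $O(h)$, where $K$ is a fixed power of $h$. The record, on the other hand, determines $K$ of the random coefficients with high precision. Cancellation is therefore unlikely, and the Borel--Cantelli lemma rules it out at all large levels.

To read off the coefficients, we use the envelope $\max_t|y(t,x)|$. We choose $K$ points at which it lies in different bands of relative width $\eta$. At each point the solution never visits the higher bands, which gives a triangular linear system. The main difficulty is that $f_0$ is only Lipschitz and is much larger than $g_\sigma$, so that its response to the perturbation could hide the record. We choose the points at random, with density proportional to the squared gradient of the envelope. This makes the response of relative size $\eta$. The diagonal entries have the larger size $\eta^{1/\beta}$, because a solution stays near its maximum in time for that long.

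Several ingredients are classical. The covering argument adapts the iteration of local compactness used for attractors \cite{Lad} and for elliptic equations \cite{BH}. The iteration of difference quotients is as in \cite{CC}, the truncation estimate in STEP-II is of Stampacchia's type \cite{Sta}, and the choice of level in STEP-VII is Borel's growth lemma. For the positive result we use the fixed point map on selections from \cite{KDP}, together with a quantitative form of the resolvent condition of \cite{Mah}.

\subsection{Some basic results about solutions and controllability}
We first count the solutions in an uncontrolled region. Put $c_*=1+2(n+1)/\gamma$, which is an integer.

\begin{lemma}\label{cover}
Let $f$ be $L$-Lipschitz, $A\ge1$, $N\in\mathbb N$ and $0<d\le1$. Any family of functions $y\in\cS$ with
\[
|\cL y-f(y)|_{D_{r+d}}\le A,\qquad|y|_{D_{r+d}}\le2^N
\]
can be split into at most $\exp(C(N/d)^{c_*})$ classes, such that $|y-y'|_{D_r}\le2A$ within each class. The constant depends only on $\Omega,\alpha,\gamma,a,L$.
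\end{lemma}
\begin{proof}
The family has diameter at most $2^N\cdot2A$ on $D_{r+d}$. We halve this bound $N$ times, decreasing the radius by $d/N$ each time.

Consider a class of diameter at most $\delta$ on the current domain, where $\delta\ge2A$, and fix a member $y_1$. The functions $w=(y-y_1)/\delta$ satisfy $|w|\le1$ and $|\cL w|\le L+1$ there. By Lemma \ref{hol}, $[w]_D\le C(N/d)^2$ on the next domain $D$. So there is a net of at most $C(N/d)^{2(n+1)/\gamma}$ points of $I\times D$ such that each $w$ differs by at most $\frac18$ from its value at the nearest net point. Divide $[-1,1]$ into eight equal intervals, and record which of them contains $w$ at each net point. Two functions with the same record differ by at most $\frac12$ on $I\times D$. Multiplying the numbers of records over the $N$ steps gives the result.
\end{proof}

The next lemma rests on the extremum principle for the Caputo derivative; see \cite{AlR}.

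\begin{lemma}\label{env}
Let $f$ be continuous, with $|f(0)|\le A$ and $f(v)\sgn v\le k|v|+A$ for all $v$. Let $y\in\cS$ satisfy $|\cL y-f(y)|_D\le A$. Then $Y(x)=\max_{t\in I}|y(t,x)|$ satisfies
\[
\Delta Y\ge(c_a-k)Y-2A
\]
in the sense of distributions in $D$. In particular, $Y\in H^1_{\rm loc}(D)$.
\end{lemma}
\begin{proof}
Convolve $y$ with a mollifier supported in $(0,\epsilon)\times\Ball(0,\epsilon)$. On a given compact subset of $D$, the result $y_\epsilon$ is smooth, vanishes for $t\le0$, and satisfies $|\CD y_\epsilon-\Delta y_\epsilon-f(y_\epsilon)|\le A+o(1)$. Let $Y_\epsilon=\max_t|y_\epsilon|$.

Given $x$, choose $t\in(0,a]$ and a sign such that $\pm y_\epsilon(t,x)=Y_\epsilon(x)$. By \eqref{march}, $\pm\CD y_\epsilon(t,x)\ge c_aY_\epsilon(x)$. The function $\pm y_\epsilon(t,\cdot)$ touches $Y_\epsilon$ from below at $x$, and its Laplacian there is at least $(c_a-k)Y_\epsilon(x)-2A-o(1)$. The same lower bound follows for any smooth function touching $Y_\epsilon$ from above at $x$. So it holds for $\Delta Y_\epsilon$ in the viscosity sense, and hence in distributions. Now let $\epsilon\to0$. The last assertion holds because bounded subharmonic functions belong to $H^1_{\rm loc}$.
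\end{proof}

Finally, consider the Gramian used in \cite{KDP},
\[
R_\alpha(a)=\int_0^a\tau^{\alpha-1}T_\alpha(\tau)BT_\alpha(\tau)\,d\tau .
\]
Let $\Pi_N$ be the spectral projection of $-\Delta$ onto $[0,N^2]$.

\begin{lemma}\label{gram}
There is $C_0>0$ such that, for all large $N$ and $\epsilon=e^{-C_0N}$,
\[
\norm{\epsilon(\epsilon+R_\alpha(a))^{-1}\Pi_N}\le e^{-N}.
\]
\end{lemma}
\begin{proof}
The constants $C$ below do not depend on $C_0$. Let $\norm v\le1$ and $\varphi=\epsilon(\epsilon+R_\alpha(a))^{-1}v$. Then $\norm\varphi\le1$ and $\langle R_\alpha(a)\varphi,\varphi\rangle\le\epsilon$. By the Cauchy--Schwarz inequality, $\int_0^a\norm{BP(\tau)\varphi}d\tau\le C\sqrt\epsilon$. Since $G_\lambda=\int_0^\infty e^{-\lambda^{1/\alpha}\tau}P(\tau)\,d\tau$ and $1/\alpha>1$, for large $N$ and real $\lambda\ge N/2$ we get
\[
\norm{BG_\lambda\varphi}\le C\sqrt\epsilon+Ce^{-a(N/2)^{1/\alpha}}\le C\sqrt\epsilon .
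\]
The function $B(\lambda-\Delta)^{-1}\varphi$ is analytic and bounded by $C$ for $|\lambda|\ge1$, $|\arg\lambda|\le7\pi/8$. Apply the two-constants theorem in the domains $\{s/2<|\lambda|<2s,\ 0<\pm\arg\lambda<7\pi/8\}$ with $s\ge N$. These are all similar, so there is an absolute constant $\theta>0$ such that
\[
\norm{B(\lambda-\Delta)^{-1}\varphi}\le C\epsilon^\theta\qquad(|\lambda|\ge N,\ |\arg\lambda|\le3\pi/4).
\]
For $t\le1/N$, write $e^{t\Delta}$ as a Dunford integral over the rays $\arg\lambda=\pm3\pi/4$ joined by the arc $|\lambda|=1/t$. This gives $\norm{Be^{t\Delta}\varphi}\le Ct^{-1}\epsilon^\theta$. Theorem \ref{obs}, applied on the time interval $(\frac1{2N},\frac1N)$, yields
\[
\norm{\Pi_N\varphi}\le e^N\norm{e^{\Delta/N}\varphi}\le e^{CN}\epsilon^\theta .
\]
Choose $C_0=(C+1)/\theta$ and take adjoints.
\end{proof}

\subsection{Main Result -- Failure of Approximate Controllability}

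\begin{theorem}\label{main}
There is $\nu=\nu(n,\alpha)$ such that the following holds for every globally Lipschitz $f_0$, every $h_0\ge3$ and almost every $\sigma$.

Let $a>0$, let $D_{r_*}$ satisfy (D1) or (D2), and let $0<r<r_*$. Then there is a constant $C$ such that the mild solution of \eqref{SL} with $f=f_\sigma$ satisfies
\begin{equation}\label{apriori}
\sup_{t\in I}\norm{y(t)}_{L^\infty(D_r)}\le\exp\Big(C\big(1+\norm{y_0}_\infty+\norm\xi_\infty+\norm{y(a)}_{L^2(D_{r_*})}\big)\Big)
\end{equation}
for every $\omega$ disjoint from $D_{r_*}$, all bounded $y_0$ and $\xi$, and every control $u$. The same bound holds for $[y-S_\alpha y_0]_{D_r}$.
\end{theorem}

\begin{proof}
Until the last step, fix $a$, $x_*$ and $r_*$. For large $h$ put
\[
r_h=r_*-\sum_{k\ge h}k^{-2},\qquad d=\frac1{6h^2},\qquad D^k=D_{r_h+kd}\quad(0\le k\le6).
\]
Thus $D^0=D_{r_h}$ and $D^6=D_{r_{h+1}}$. We drop the index $h$ from $R_h,\eta_h,\rho_h,b_{h,j}$. Call a pair $(\sigma,y)$ with $y\in\cS$ \emph{exceptional} at level $h$ if
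\begin{equation}\label{exc}
|\cL y-f_\sigma(y)|_{D^6}\le h,\qquad\norm{y(a)}_{L^2(D^6)}\le h,\qquad R\le|y|_{D^0}\le|y|_{D^6}\le2R .
\end{equation}
Let $\mathcal E_h$ be the set of $\sigma$ that occur in such a pair. In STEP-I to STEP-VI we prove that
\begin{equation}\label{prob}
\mathbb P(\mathcal E_h)\le e^{-h}\qquad\text{for all large }h .
\end{equation}
By Lemma \ref{hol}, the sets $\{y\in\cS:|\cL y|_\Omega\le N\}$ are compact for uniform convergence, and \eqref{exc} is a closed condition on $(\sigma,y)$ there. So $\mathcal E_h$ is a countable union of compact sets in the product topology, and it is measurable. This remains true if $y$ is also required to lie in a closed ball of a seminorm $|\cdot|_D$.

We write $U\lesssim U'$ if $U\le Ch^cU'$, where \emph{$c$ depends only on $n$ and $\alpha$, and not on $\nu$ or $p$}. The constant $C$ may depend on all the fixed data, including $\nu$, but not on $h$, $\sigma$ or $y$. For instance, $d^{-1}\lesssim1$ and $\log\rho\lesssim1$. Only finitely many exponents $c$ occur. We take $\nu$ large in terms of them, and then $h$ large. In particular, $R$ exceeds every power of $h$ that appears, and $|f_0(0)|\le h$.

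Put $K=h^{3c_*+1}$, so that $K\lesssim1$. For large $h$, Lemma \ref{cover} with $N=h+2$ and the present $d$ gives at most $e^K$ classes.

\medskip\noindent\textbf{(STEP-I)} We establish the regularity of an exceptional $y$. Since $|\cL y|_{D^6}\le CR$, Lemma \ref{hol} gives
\begin{equation}\label{yhol}
[y]_{D^5}\lesssim R .
\end{equation}
Choose $\tau_0=h^{-c}\le d$ so that $y$ changes by at most $R/16$ between points of $I\times\overline{D^5}$ at distance at most $2\tau_0$. Then
\begin{equation}\label{final}
|y|\le R/8\quad\text{on }[a-\tau_0,a]\times D^4 .
\end{equation}
Indeed, otherwise $|y(a)|\ge R/16$ on a subset of $D^5$ of measure at least $\tau_0^n/C$, which contradicts \eqref{exc}.

Let $\delta_sy=y-y(\cdot-s)$. We claim that
\begin{equation}\label{second}
|\delta_s^2y|_{D^5}\lesssim Rs^\beta\qquad\text{for all }s\ge h/R .
\end{equation}
Since $f_\sigma$ does not depend on $t$, we have $|\cL\delta_sy|\le L|\delta_sy|+2h$ on $D^6$. Suppose that $0\le k\le k_0$ and that $|\delta_sy|\lesssim Rs^{k\gamma}$ on some $D_{r'}\subset D^6$, for all $s\ge h/R$. This is true for $k=0$ on $D^6$. As $h\le Rs^{k\gamma}$, Lemma \ref{hol} gives $[\delta_sy]\lesssim Rs^{k\gamma}$ after the radius is decreased by $d/(k_0+1)$. On the smaller domain we thus have $|\delta_s^2y|\lesssim Rs^{(k+1)\gamma}$. The identity $2\delta_s=\delta_{2s}+\delta_s^2$ gives
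\[
\delta_sy=\sum_{i\ge0}2^{-i-1}\delta^2_{2^is}y .
\]
If $k<k_0$, then $(k+1)\gamma<1$, and summation yields $|\delta_sy|\lesssim Rs^{(k+1)\gamma}$. The induction ends at $k=k_0$ with \eqref{second}.

\medskip\noindent\textbf{(STEP-II)} We construct a probability measure from an exceptional $y$. Let
\[
M(x)=R^{-1}\max_{t\in I}|y(t,x)| .
\]
This function is continuous, vanishes on $\partial\Omega$, and is at most $2$ on $D^6$. By Lemma \ref{env}, $M\in H^1_{\rm loc}(D^6)$ and $\Delta M\ge-C$ in $D^6$. Put
\[
E=D^1\cap\{M\ge\tfrac12\},\qquad Z=\int_E|\nabla M|^2dx .
\]
The set $E$ is relatively compact in $D^6$, so $Z<\infty$.

We show that $Z\gtrsim1$. There is $x_0\in\overline{D^0}$ with $M(x_0)\ge1$. By the choice of $\tau_0$, the ball $\Ball(x_0,\tau_0)$ lies in $D^1$, and $M\ge\frac34$ on it. Under (D1), extend $(M-\frac12)_+$ by zero outside $\Omega$. It belongs to $H^1(\Ball(x_*,r_h+d))$, vanishes on $\Ball(x_*,\tau_0)$, and is at least $\frac14$ on $\Ball(x_0,\tau_0)$. The Poincar\'e inequality gives $Z\ge\tau_0^n/C$. Under (D2), \eqref{gder} gives $f_\sigma(v)\sgn v\le c_a|v|/2+C$. By Lemma \ref{env}, $\Delta M\ge c_a/4$ on $\Ball(x_0,\tau_0)$. Testing with a cutoff function of this ball gives $Z\ge\tau_0^{n+2}/C$.

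Define $d\mu=Z^{-1}\one_E|\nabla M|^2dx$. We claim that, for every interval $J\subset[\frac12,2]$ and every bounded $m\ge0$,
\begin{equation}\label{mu}
\mu(M\in J)\lesssim|J|,\qquad\int_{\{M\in J\}}Gm\,d\mu\lesssim|J|\norm m_{L^1}.
\end{equation}
Let $\Psi(v)=\int_J(v-s)_+ds$. Then $\Psi''=\one_J$, $\Psi=0$ on $[0,\frac12]$, and $0\le\Psi,\Psi'\le2|J|$ on $[0,2]$. Let $\chi$ be a standard cutoff function, equal to $1$ on $D^1$ and supported in $\Ball(x_*,r_h+2d)$. For $\phi=\chi$ or $\phi=\chi Gm$, the function $\Psi'(M)\phi$ is nonnegative, lies in $H^1$, and has compact support in $D^6$. Testing $\Delta M\ge-C$ with it and integrating by parts, we obtain
\[
\int\one_J(M)|\nabla M|^2\phi\le\int\Psi(M)\Delta\phi+C|J|\int\phi .
\]
The choice $\phi=\chi$ gives the first bound in \eqref{mu}. For the second, use
\[
\Delta(\chi Gm)=-\chi m+2\nabla\chi\cdot\nabla Gm+(\Delta\chi)Gm\le Cd^{-2}\big(|\nabla Gm|+Gm\big)
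\]
and the $W^{1,1}$ bound for $Gm$.

\medskip\noindent\textbf{(STEP-III)} For the same $y$, we select $K$ points and $K$ bands. For $x\in E$ let $j(x)=\lfloor M(x)/\eta\rfloor-2$, which belongs to $J_h$. For $j\in J_h$ put
\[
\Sigma_j=\Big\{(t,x)\in I\times D^4:\ j-1\le\frac{|y(t,x)|}{\eta R}\le j+6\Big\},\qquad m_j(x)=\int_I\one_{\Sigma_j}(t,x)\,dt .
\]
Then $\sum_j\norm{m_j}_{L^1}\le8a|\Omega|$. By \eqref{final}, each $\Sigma_j$ is contained in $\{t<a-\tau_0\}$.

Choose $x_1,\dots,x_K$ independently with law $\mu$, and write $j_i=j(x_i)$. The condition $j(x)=j$ confines $M(x)$ to an interval of length $\eta$. So \eqref{mu} gives, for $i\ne k$,
\begin{gather*}
\operatorname{Prob}(|j_i-j_k|<4)\lesssim\eta,\qquad \mathbb E\norm{m_{j_i}}_{L^1}=\sum_j\mu(j(x)=j)\norm{m_j}_{L^1}\lesssim\eta,\\
\mathbb E\,Gm_{j_i}(x_i)=\sum_j\int_{\{j(x)=j\}}Gm_j\,d\mu\lesssim\eta,\qquad \mathbb E\,Gm_{j_k}(x_i)\lesssim\mathbb E\norm{m_{j_k}}_{L^1}\lesssim\eta .
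\end{gather*}
In the last estimate we used independence and \eqref{mu} with $J=[\frac12,2]$. Recall that $K\lesssim1$ and that $\nu$ is large. By Markov's inequality there are points $x_1,\dots,x_K\in E$ such that, after reordering,
\begin{equation}\label{points}
j_{i+1}\ge j_i+4,\qquad\norm m_{L^1}+\max_iV(x_i)\lesssim\eta,\qquad\text{where }m=\sum_{k=1}^Km_{j_k},\quad V=Gm .
\end{equation}

Let $\ell=\eta^{2/\gamma}$. By \eqref{yhol}, $|y(t,x)-y(t,x_i)|\le\eta R/4$ for $x\in\overline\Omega$ with $|x-x_i|\le\ell$. In particular, $\Ball(x_i,\ell)\subset D^2$. Choose $0\le\psi_i\in C_c^\infty(\Ball(x_i,\ell))$, radial about $x_i$, with $\int\psi_i=1$ and $\norm{\Delta^2\psi_i}\le C\ell^{-n-4}$. By \eqref{p}, $\ell^{-n-4}=\rho\eta$. Since $V$ is superharmonic, we have
\begin{equation}\label{psi}
\langle V,\psi_i\rangle\le V(x_i)\lesssim\eta,\qquad\norm{\Delta^2\psi_i}\le C\rho\eta .
\end{equation}

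Define a $K\times K$ matrix by
\[
W_{ik}=\kappa\int_{\tau_0}^a\tau^{-1-\alpha}\big\langle b_{j_k}(y(a-\tau)),\psi_i\big\rangle\,d\tau .
\]
On the support of $\psi_i$ we have $|y|<(j_i+4)\eta R$ at all times. Hence $W_{ik}=0$ for $k>i$.

To bound the diagonal, let $t_i$ maximize $|y(\cdot,x_i)|$. By \eqref{final}, $t_i<a-\tau_0$. By \eqref{second}, there is $s_0=h^{-c}\eta^{1/\beta}\le\tau_0$ such that
\[
|y(t_i+s,x_i)-2y(t_i,x_i)+y(t_i-s,x_i)|\le\eta R/2\qquad(s_0/2\le s\le s_0).
\]
The two numbers $y(t_i,x_i)-y(t_i\pm s,x_i)$ have the same sign, so each has modulus at most $\eta R/2$. Also $2\le M(x_i)/\eta-j_i<3$. Therefore $b_{j_i}(y(t_i+s,x))=1$ for these $s$ and all $x\in\Ball(x_i,\ell)$, and \eqref{final} shows that $t_i+s<a-\tau_0$. We conclude that
\begin{equation}\label{W}
W\text{ is lower triangular and }W_{ii}\gtrsim\eta^{1/\beta}.
\end{equation}

\medskip\noindent\textbf{(STEP-IV)} We now compare different exceptional pairs. Freeze the coefficients of all levels other than $h$. Let $f_*$ be $f_\sigma$ with the terms of level $h$ removed. Every exceptional $y$ satisfies $|\cL y-f_*(y)|_{D^6}\le6\rho$. By Lemma \ref{cover}, there are at most $e^K$ exceptional functions $\hat y$ such that every exceptional $y$ satisfies
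\begin{equation}\label{coarse}
|y-\hat y|_{D^5}\le12\rho
\end{equation}
for one of them.

Fix one $\hat y$. From now on $j_i,\Sigma_j,m,V,\psi_i,W$ are the objects built from $\hat y$ in STEP-III. Freeze also the $\sigma_{h,j}$ with $j\notin\{j_1,\dots,j_K\}$, and denote the remaining coefficients by $\varsigma=(\varsigma_1,\dots,\varsigma_K)$. Then
\[
f_\sigma=f^\circ+\rho\sum_k\varsigma_kb_{j_k},
\]
where $f^\circ$ is fixed and $L$-Lipschitz.

Let $(\sigma,y)$ be an exceptional pair with these frozen coefficients that satisfies \eqref{coarse}. Put $q=\rho\one_{D^4}\sum_k\varsigma_kb_{j_k}(y)$. Since $12\rho\le\eta R$, we have $0\le q\le\rho\sum_k\one_{\Sigma_{j_k}}$. Hence
\begin{equation}\label{q}
q=0\ \text{ for }t\ge a-\tau_0,\qquad\int_Iq\,dt\le\rho m,\qquad\Big|q-\rho\one_{D^4}\sum_k\varsigma_kb_{j_k}(\hat y)\Big|\le\frac{C\rho^2}{\eta R}\le1 .
\end{equation}
By Picard iteration, there is a unique $w\in\cS$ with
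\begin{equation}\label{w}
\cL w=f^\circ(y)-f^\circ(y-w)+q\quad\text{in }I\times\Omega .
\end{equation}
Lemma \ref{ker}(ii) gives $|w|\le P_L*q$. Using Lemma \ref{ker}(i), \eqref{q} and $q\le5\rho$, we get
\begin{equation}\label{w1}
|w|\le C\rho,\qquad\int_I|w|\,dt\le C\rho V,\qquad|w(t)|\le C\tau_0^{-1}\rho V\quad(t\ge a-\tau_0/2).
\end{equation}
We also claim that
\begin{equation}\label{w2}
|w(a)-w(a-\tau)|\lesssim\rho\tau^\alpha V\qquad(0<\tau\le\tau_0/4).
\end{equation}
Split $\cL w=Q_1+Q_2$, where $Q_1$ acts before time $a-\tau_0/2$ and $Q_2$ acts after it. We have $\int_I|Q_1|\,dt\le C\rho(m+V)$. By Lemma \ref{ker}(i) with $k=1$ and \eqref{res}, the contribution of $Q_1$ to \eqref{w2} is at most
\[
C\tau\tau_0^{-2}\rho\,G_{a^{-\alpha}}(m+V)\le C\tau\tau_0^{-2}\rho V .
\]
Next, $|Q_2|\lesssim\rho V$ by \eqref{w1}. The same lemma and \eqref{res} show that $|\partial_s^kP(s)v|\le Cs^{\alpha-1-k}V$ whenever $|v|\le V$. So the contribution of $Q_2$ is
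\[
\lesssim\rho V\Big(\int_0^\tau s^{\alpha-1}ds+\int_0^\infty\big(s^{\alpha-1}-(s+\tau)^{\alpha-1}\big)ds\Big)=\frac2\alpha\rho\tau^\alpha V .
\]
This proves \eqref{w2}.

The function $\bar y=y-w$ satisfies $|\cL\bar y-f^\circ(\bar y)|_{D^4}\le h$ and $|\bar y|_{D^4}\le4R$. These conditions do not involve $\varsigma$. A second application of Lemma \ref{cover} splits the pairs under consideration into at most $e^K$ classes, within each of which
\begin{equation}\label{fine}
|\bar y-\bar y'|_{D^3}\le2h .
\end{equation}

\medskip\noindent\textbf{(STEP-V)} Let $(\sigma,y)$ and $(\sigma',y')$ belong to the same class, and mark the objects of the second pair by primes. We prove that
\begin{equation}\label{key}
|(W(\varsigma-\varsigma'))_i|\lesssim\eta,\qquad1\le i\le K .
\end{equation}
Put $\zeta=w-w'=(y-y')-(\bar y-\bar y')$. By \eqref{exc} and \eqref{fine}, $\norm{\zeta(a)}_{L^2(D^3)}\le Ch$. By \eqref{w}, $\cL\zeta=q-q'+e$, where $e=f^\circ(y)-f^\circ(\bar y)-f^\circ(y')+f^\circ(\bar y')$. Grouping these four terms in two ways gives
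\begin{equation}\label{e}
|e|\le L(|w|+|w'|)\ \text{ in }\Omega,\qquad|e|\le L(|\zeta|+4h)\ \text{ in }D^3 .
\end{equation}
Let $\varphi(\tau)=P(\tau)\Delta^2\psi_i$. Since $P(\tau)$ is self-adjoint,
\begin{equation}\label{dual}
\langle\zeta(a),\Delta^2\psi_i\rangle=\int_{\tau_0}^a\langle(q-q')(a-\tau),\varphi(\tau)\rangle\,d\tau+\int_0^a\langle e(a-\tau),\varphi(\tau)\rangle\,d\tau .
\end{equation}
By \eqref{psi}, the left side has modulus $\lesssim\rho\eta$. By \eqref{memory} and \eqref{q}, the first integral equals $\rho(W(\varsigma-\varsigma'))_i$ up to an error of modulus
\[
\lesssim1+\rho\langle m,G\psi_i\rangle=1+\rho\langle V,\psi_i\rangle\lesssim\rho\eta .
\]
It remains to bound the second integral by $\rho\eta$ in the same sense. From \eqref{memory}, \eqref{res} and \eqref{psi},
\begin{equation}\label{phi}
\langle V,|\varphi(\tau)|\rangle\le C\tau^{-1-\alpha}\langle V,\psi_i\rangle\lesssim\eta\tau^{-1-\alpha},\qquad\norm{\varphi(\tau)}\le C\rho\eta\,\tau^{\alpha-1}.
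\end{equation}
Put $\tau_1=\rho^{-1/\alpha}$, which is less than $\tau_0/4$. We divide the domain of integration into four parts.
\begin{itemize}
\item[(a)] For $\tau\le\tau_1$, we use $|e|\le C\rho$ and the second bound in \eqref{phi}. The contribution is at most $C\rho^2\eta\tau_1^\alpha=C\rho\eta$.
\item[(b)] For $\tau_1\le\tau\le\tau_0/4$ and $x\in D^3$, \eqref{e} and \eqref{w2} give
\[
|e(a-\tau)|\lesssim|\zeta(a)|+1+\rho\tau^\alpha V .
\]
The first two terms contribute $\lesssim\rho\eta$, by the second bound in \eqref{phi}. The third contributes $\lesssim\rho\eta\log(1/\tau_1)\lesssim\rho\eta$, by the first bound.
\item[(c)] For $\tau_1\le\tau\le\tau_0/4$ and $x\notin D^3$, we have $|e(a-\tau)|\lesssim\rho V$ by \eqref{w1}, and $|\varphi(\tau)|\lesssim\tau^{-1}$ by Lemma \ref{ker}(iii). Also $\norm V_{L^1}\le C\norm m_{L^1}\lesssim\eta$. The contribution is again $\lesssim\rho\eta\log(1/\tau_1)\lesssim\rho\eta$.
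\item[(d)] For $\tau\ge\tau_0/4$, \eqref{memory} gives $|\varphi(\tau)|\lesssim\psi_i+G_{a^{-\alpha}}\psi_i$. Moreover, $\int_I|e|\,dt\le C\rho V$. By \eqref{res}, the contribution is $\lesssim\rho\langle V,\psi_i\rangle\lesssim\rho\eta$.
\end{itemize}
Dividing \eqref{dual} by $\rho$ proves \eqref{key}.

\medskip\noindent\textbf{(STEP-VI)} We prove \eqref{prob}. By \eqref{key} and \eqref{W}, the vectors $\varsigma$ of one class lie in a parallelepiped of volume at most
\[
\frac{(Ch^c\eta)^K}{\det W}\le\big(Ch^{c'}\eta^{1-1/\beta}\big)^K,
\]
where $c'$ depends only on $n$ and $\alpha$. We require $\nu(1-1/\beta)>c'$. Then this volume is at most $e^{-3K}$ for large $h$. There are at most $e^K$ classes for each choice of the frozen coefficients. By Fubini's theorem, the coefficients of level $h$ that admit an exceptional $y$ satisfying \eqref{coarse} form a set of measure at most $e^{-2K}$. Now sum over the functions $\hat y$ and integrate over the other levels. This gives $\mathbb P(\mathcal E_h)\le e^{-K}\le e^{-h}$.

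\medskip\noindent\textbf{(STEP-VII)} By the Borel--Cantelli lemma, for almost every $\sigma$ there is $h_1$ such that $\sigma\notin\mathcal E_h$ for all $h\ge h_1$. Fix such a $\sigma$, and let $y\in\cS$ satisfy
\[
|\cL y-f_\sigma(y)|_{D_{r_*}}\le A,\qquad\norm{y(a)}_{L^2(D_{r_*})}\le A .
\]
We claim that
\begin{equation}\label{borel}
|y|_{D_{r_h}}<2^h\qquad\text{for all }h\ge\max(h_1,A).
\end{equation}
Otherwise, since $y$ is bounded, there is a largest $h\ge\max(h_1,A)$ for which the inequality fails. Then $|y|_{D_{r_{h+1}}}<2^{h+1}$, so $(\sigma,y)$ is exceptional at level $h$. This is a contradiction. As $r_h\uparrow r_*$, \eqref{borel} and Lemma \ref{hol} give $|y|_{D_r}+[y]_{D_r}\le e^{C(1+A)}$ for each $r<r_*$.

Now let $y$ solve \eqref{SL} with a bounded control. Then $\tilde y=y-S_\alpha y_0$ belongs to $\cS$, and
\[
|\cL\tilde y-f_\sigma(\tilde y)|_{D_{r_*}}\le\norm\xi_\infty+L\norm{y_0}_\infty .
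\]
The preceding bound, applied to $\tilde y$, gives the assertions. An arbitrary control is a limit of bounded ones in some $L^s(I,X)$ with $s>1/\alpha$. The solutions converge in $C(I,X)$, and the bounds pass to the limit.

Finally, the null set can be chosen independently of $a$, $x_*$ and $r_*$. Take the union of the null sets for integer $a$, rational $r_*$, and $x_*$ in countable dense subsets of $\partial\Omega$ and of $\Omega$. Between any two admissible concentric balls there are two concentric balls of this family. A solution $\tilde y$ on a shorter time interval can be delayed so that it ends at an integer time, and this increases $A$ by at most $|f_0(0)|$. The proof is complete.
\end{proof}

Let $\operatorname{Lip}(\R)$ be the Banach space of globally Lipschitz functions, with norm $|f(0)|+\norm{f'}_\infty$. Following \cite{HSY}, a Borel subset is \emph{shy} if some compactly supported probability measure vanishes on all its translates. A property is \emph{prevalent}, or holds for \emph{almost every} $f$, if it holds outside a shy set. In finite dimensions, the shy sets are the Borel sets of Lebesgue measure zero.

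\begin{corollary}\label{cor}
Let $f_0$ be globally Lipschitz. For almost every $\sigma$, the following holds for all $a>0$, $A\ge0$, $y_0\in L^\infty(\Omega)$ and all $\omega$ such that
\[
\partial\Omega\not\subset\overline\omega,\qquad\text{or}\qquad\Omega\not\subset\overline\omega\ \text{ and }\ \limsup_{|v|\to\infty}f_0(v)/v\le0 .
\]
The set of final states of \eqref{SL} with $f=f_\sigma$, over all controls and all $\norm\xi_\infty\le A$, is nowhere dense in $X$.

In particular, fix $a$, $A$, $y_0$ and $\omega$ with $\partial\Omega\not\subset\overline\omega$. Then this set is nowhere dense for almost every $f\in\operatorname{Lip}(\R)$.
\end{corollary}
\begin{proof}
Choose $D_{r_*}$ disjoint from $\omega$ and satisfying (D1) or (D2), and let $r<r_*$. By Theorem \ref{main} and the Arzel\`a--Ascoli theorem, the final states lying in a given open ball of $X$ have relatively compact restrictions in $L^2(D_r)$. The restriction of the ball itself is not relatively compact. So the final states are not dense in the ball.

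The series \eqref{g} converges in $\operatorname{Lip}(\R)$, uniformly in $\sigma$. Hence the law of $g_\sigma$ is a compactly supported probability measure. By continuous dependence, the set of $f$ for which some final state lies in a given open ball is open. Since $X$ is separable, the set of $f$ for which the final states are dense in some ball is Borel. By the first assertion, all its translates have measure zero.
\end{proof}

\subsection{Main Result -- Approximate Controllability}

\begin{theorem}\label{pos}
Assume (F1)--(F3). Then \eqref{HV} is approximately controllable on $I$, with controls in $L^\infty(I,X)$, for every $a>0$ and every nonempty open $\omega\subset\Omega$.
\end{theorem}
\begin{proof}
Fix $y_0$, a target $z\in X$ and $0<\delta<1$. Let $C_0$ be as in Lemma \ref{gram}. By (F3), there are arbitrarily large real numbers $N$ with $\Theta(e^{2C_0N})\le\delta N^2$. For such $N$, put $\epsilon=e^{-C_0N}$ and
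\[
\mathcal Q=\{g\in L^2(I,X):\norm{g(t)}\le\delta N^2\text{ a.e.}\}.
\]
This set is convex, and it is compact and metrizable in the weak topology. For $g\in\mathcal Q$ define
\begin{gather*}
v_g=z-S_\alpha(a)y_0-(P*Hg)(a),\qquad u_g(t)=BT_\alpha(a-t)(\epsilon+R_\alpha(a))^{-1}v_g,\\
\Upsilon(g)=S_\alpha y_0+P*(Hg+Bu_g).
\end{gather*}

\noindent\textbf{(STEP-I)} We find a fixed point of $S_{\partial F}\circ\Upsilon$. We have $\norm{v_g}\le CN^2$. Hence $\norm{\Upsilon(g)(t)}\le CN^2/\epsilon\le e^{2C_0N}$ for large $N$, and $S_{\partial F}(\Upsilon(g))\subset\mathcal Q$.

The function $\tau^{\alpha-1}E_{\alpha,\alpha}(-\lambda\tau^\alpha)$ is positive, decreases in $\lambda>0$, and has integral $1/\lambda$ over $\tau>0$. Therefore
\begin{equation}\label{tail}
\norm{(1-\Pi_{N'})(P*Hg)(t)}\le\norm H\delta\,(N/N')^2\qquad(N'>0,\ t\in I).
\end{equation}
The functions $\Pi_{N'}P*Hg$, $g\in\mathcal Q$, are uniformly bounded and equicontinuous, with values in a finite-dimensional space. Together with \eqref{tail}, this shows that $g\mapsto P*Hg$ is continuous from $\mathcal Q$ with the weak topology into $C(I,X)$. The same follows for $\Upsilon$. By Lemma \ref{sel} and Theorem \ref{fix}, there is $g\in\mathcal Q$ with $g\in S_{\partial F}(\Upsilon(g))$. Thus $y=\Upsilon(g)$ is a mild solution of \eqref{HV} with control $u_g$.

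\medskip\noindent\textbf{(STEP-II)} By the definition of the Gramian, $y(a)-z=-\epsilon(\epsilon+R_\alpha(a))^{-1}v_g$. Lemma \ref{gram} and \eqref{tail} with $N'=N$ give
\begin{align*}
\norm{y(a)-z}&\le e^{-N}\norm{v_g}+\norm{(1-\Pi_N)v_g}\\
&\le CN^2e^{-N}+\norm{(1-\Pi_N)(z-S_\alpha(a)y_0)}+\norm H\delta .
\end{align*}
The first two terms tend to zero as $N\to\infty$, and $\delta$ is arbitrary.
\end{proof}

\begin{remark}
Let $\Omega\not\subset\overline\omega$ and $\xi=0$. Let $p_c$ be the supremum of the exponents $s$ such that \eqref{SL} is approximately controllable for every Lipschitz $f$ with $f(v)=O(\log^s|v|)$. Theorem \ref{pos} (see Example \ref{ex1}) and Corollary \ref{cor} with $f_0=0$ give
\[
2\le p_c\le p(n,\alpha)<\infty .
\]
The exponent $p$ produced by our proof is large, and the value of $p_c$ remains open. We also leave open whether the failure is prevalent in all of $\operatorname{Lip}(\R)$ when $\partial\Omega\subset\overline\omega\ne\overline\Omega$.
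\end{remark}

\begin{remark}
The proof in \cite{FPZ} rests on unique continuation for the adjoint equation with a bounded potential. Corollary \ref{cor} does not conflict with the unique continuation theorem of \cite{LN} for the Caputo equation with zero initial value. The adjoint states of the present problem behave like $(a-t)^{\alpha-1}$ at the final time, and that theorem does not cover them.
\end{remark}

\section{Application}
We apply the results to the fractional heat equation with a multivalued reaction law,
\begin{equation}\label{app}
\begin{cases}
\CD y-\Delta y\in\partial\Lambda(t,x,y)+\one_\omega u&\text{in }I\times\Omega,\\
y=0&\text{on }I\times\partial\Omega,\\
y(0)=y_0 .
\end{cases}
\end{equation}
Let $\Lambda(t,x,v)$ be measurable in $(t,x)$ and locally Lipschitz in $v$, with $\Lambda(t,x,0)=0$ and $|\partial\Lambda(t,x,v)|\le C(1+|v|)$. Let $H$ be the identity and
\[
F(t,y)=\int_\Omega\Lambda(t,x,y(x))\,dx .
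\]
By \cite[Theorem 3.47]{MOS}, $F$ satisfies (F1) and (F2), and each element of $\partial F(t,y)$ is a selection of $\partial\Lambda(t,\cdot,y(\cdot))$. So mild solutions of \eqref{HV} solve \eqref{app}.

\begin{ex}[Unbounded laws that can be controlled]\label{ex1}
Suppose that $|\partial\Lambda(t,x,v)|=o(\log^2|v|)$ as $|v|\to\infty$, uniformly in $(t,x)$. For $R>0$ we have $2+|v|\le(2+R)(1+|v|/R)$. Since $\log^2(1+s)\le s$ for $s\ge0$,
\[
\log^2(2+|v|)\le2\log^2(2+R)+2|v|/R .
\]
Thus $\norm{\log^2(2+|y|)}\le C\log^2(2+R)$ when $\norm y\le R$, and (F3) follows. By Theorem \ref{pos}, \eqref{app} is approximately controllable from every $\omega$ in every time. The law may be nonmonotone and may have unbounded jumps.
\end{ex}

\begin{ex}[The linear growth condition]
Let $f_0=0$, let $\sigma$ be as in Corollary \ref{cor}, and put $\Lambda(v)=\int_0^vg_\sigma$. Then $\partial F(y)=\{g_\sigma(y)\}$. Condition \eqref{lin} holds with $c_0=0$, and $c_1$ is as small as we wish if $h_0$ is large. The heat semigroup is compact, and the linear system is approximately controllable. Nevertheless, whenever $\Omega\not\subset\overline\omega$, the reachable set from any bounded $y_0$ is nowhere dense at every time. So the boundedness hypothesis in the theorem of \cite{KDP} cannot be replaced by \eqref{lin}, even for the heat operator on $(0,\pi)$.

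More generally, let $f_0$ be any Lipschitz function and $\partial\Omega\not\subset\overline\omega$. For almost every $\sigma$, the same conclusion holds for every law with $\partial\Lambda(t,x,v)\subset f_\sigma(v)+[-A,A]$ for some $A$. Hence no bounded multivalued term restores controllability.
\end{ex}

\begin{ex}[A monotone absorption law]
Let
\[
f_0(v)=-C_1\int_0^v\frac{\log^{p+\nu}(2+s^2)}{\sqrt{2+s^2}}\,ds .
\]
By \eqref{gder}, if $C_1$ is large, every $f_\sigma$ is smooth, globally Lipschitz and strictly decreasing. Also $f_\sigma(0)=0$ and $|f_\sigma(v)|\le C\log^{p+\nu+1}(2+|v|)$. With $\Lambda'=f_\sigma$, problem \eqref{app} is the controlled fractional gradient flow of a convex energy. By Corollary \ref{cor}, for almost every $\sigma$ it is not approximately controllable in any time, from any $\omega$ that is not dense in $\Omega$. With the same nonlinearity and $\alpha=1$, it is approximately controllable in every time and from every $\omega$ \cite{FPZ}.
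\end{ex}

\section{Appendix}
We prove the two linear lemmas of Section 2. Since $\alpha<1$, we can fix $\vartheta\in(\pi/2,\pi)$ with $\alpha\vartheta<\pi/2$. Let $\Gamma_t$ consist of the rays $\arg s=\pm\vartheta$, $|s|\ge C_2/t$, joined by the arc of $|s|=C_2/t$ that crosses the positive axis. If $C_2$ is large, then
\begin{equation}\label{contour}
P_L(t)=\frac1{2\pi i}\int_{\Gamma_t}e^{st}G_{s^\alpha-L}\,ds,\qquad\operatorname{Re}s^\alpha-L\ge t^{-\alpha}\ \text{ on }\Gamma_t,
\end{equation}
for $0<t\le a$. Moreover, $\int_{\Gamma_t}|e^{st}||s|^k|ds|\le Ct^{-1-k}$ for real $k\ge0$.

\begin{proof}[Proof of Lemma \ref{ker}]
(i) Positivity follows from the subordination formula
\[
P_L(t)=\alpha t^{\alpha-1}\int_0^\infty\tau\,\Phi_\alpha(\tau)\,e^{t^\alpha\tau(\Delta+L)}d\tau,
\]
where $\Phi_\alpha\ge0$ is the Wright probability density. The first estimate follows from \eqref{contour} and \eqref{res}. For the second, take $\lambda>0$ with $\lambda^\alpha=L+1$. Then
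\[
\int_0^aP_L(s)|v|\,ds\le e^{\lambda a}\int_0^\infty e^{-\lambda s}P_L(s)|v|\,ds=e^{\lambda a}G_1|v|\le e^{\lambda a}G|v| .
\]

(ii) Iterate the inequality $|w|\le P*(L|w|+q)$. After $k$ steps the remainder is at most $(La^\alpha)^k|w|_\Omega/\Gamma(k\alpha+1)$, which tends to zero. Comparing Laplace transforms shows that $\sum_{k\ge0}L^kP^{*(k+1)}=P_L$.

(iii) We have $G_\lambda\Delta^2\psi=-\Delta\psi-\lambda\psi+\lambda^2G_\lambda\psi$. Insert this in \eqref{contour} with $L=0$ and $\lambda=s^\alpha$. The first term integrates to zero. By Hankel's formula, the second gives $-t^{-1-\alpha}\psi/\Gamma(-\alpha)=\kappa t^{-1-\alpha}\psi$. By \eqref{res}, the third is bounded by $Ct^{-1-2\alpha}G_{t^{-\alpha}}\psi$. This proves \eqref{memory}.

Between points at distance at least $d$, the heat kernel at time $s$ is at most $(4\pi s)^{-n/2}e^{-d^2/4s}\le Cs\,d^{-n-2}$. So the kernel of $G_\lambda$ is at most $C\lambda^{-2}d^{-n-2}$ there. With $\lambda=t^{-\alpha}$, \eqref{memory} gives the last assertion.
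\end{proof}

\begin{proof}[Proof of Lemma \ref{hol}]
The Gaussian bound for the gradient of the Dirichlet heat kernel \cite[Chapter IV, \S16]{LSU}, together with exponential decay for large times, gives
\[
\norm{\nabla e^{t\Delta}v_0}_\infty\le Ct^{-1/2}\norm{v_0}_\infty,\qquad\norm{e^{t\Delta}\dv v_1}_\infty\le Ct^{-1/2}\norm{v_1}_\infty .
\]
Let $v=v_0+\dv v_1$ with $\norm{v_0}_\infty+\norm{v_1}_\infty\le1$. Then $\norm{e^{t\Delta}v}_\infty\le Ct^{-1/2}$ and $\norm{\nabla e^{t\Delta}v}_\infty\le Ct^{-1}$. By interpolation, the $C^{1/2}(\overline\Omega)$ seminorm of $e^{t\Delta}v$ is at most $Ct^{-3/4}$. Taking Laplace transforms and using \eqref{contour}, we obtain
\[
\norm{\partial_t^kP(t)v}_\infty\le Ct^{\alpha/2-1-k}\quad(k=0,1),\qquad\norm{P(t)v}_{C^{1/2}(\overline\Omega)}\le Ct^{\alpha/4-1}.
\]
Consequently, if $Q_0$ and $Q_1$ are bounded, then $P*(Q_0+\dv Q_1)$ is bounded and vanishes on $\partial\Omega$ and for $t\le0$. It is H\"older continuous with exponent $\frac12$ in $x$ and $\frac\alpha2$ in $t$, with norm at most $C(\norm{Q_0}_\infty+\norm{Q_1}_\infty)$. Since $\gamma\le\alpha/2$, the case $Q_1=0$ gives the global assertions.

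For the local one, let $\chi$ be a cutoff function equal to $1$ on $\Ball(x_*,r)$ and supported in $\Ball(x_*,r+d)$, with $|\nabla\chi|+|\Delta\chi|\le Cd^{-2}$. The product rule for $\lambda-\Delta$ and uniqueness of the Laplace transform give
\[
\chi w=P*\big(\chi\cL w+w\Delta\chi-2\dv(w\nabla\chi)\big).
\]
The preceding estimate now completes the proof.
\end{proof}

\end{document}
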